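# An Optional Sprint Lets One Prize Motivate a Crowd of Naive Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saraf, Karlin and Morgenstern showed that a reward for finishing first can keep naive present-biased agents on a *dominant* path of a task graph: a cheapest path that is also the uniquely quickest. They conjectured that adding competitors does little to lower the reward needed per agent. We ask how large the total reward for $m$ agents must be when the designer may append a short optional stage to such a task. Biases are private and i.i.d. The goal is a symmetric equilibrium in which all biases up to a given bound follow the dominant path, against a temptation of size $h>0$.

With no added stage, the reward is linear in $m$, as conjectured. If biases are bounded away from 1, a bounded reward suffices: the designer adds a sprint that everyone plans to run and no one runs. For stages with $k\ge2$ decisions and large $m$, we determine the least reward within a universal constant factor for every bias distribution. We find its exact asymptotics when the distribution follows a power law at 1. In particular, if the density at 1 is $A>0$, one decision leaves the reward linear, while $k\ge 2$ decisions reduce it to $(1+o(1))\,h\sqrt{Am/(k-1)}$.

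## 1 Introduction

A single prize is a cheap way to encourage many people at once, but it weakens as the group grows. If a thousand students all keep to schedule and share one award, each has very little to lose by taking a day off. It is natural to expect that the award must grow in proportion to the class.

This reasoning assumes that the winnings people expect add up to the prize. For naive present-biased agents, they need not. Suppose that on the last day any student can finish ahead of the rest by working through the night. Seen from earlier in the term, that night looks worth the award. Each student therefore plans to win outright, and keeps to schedule to preserve the chance. When the night arrives, nobody wants to do the work. The award has then motivated every student with a constant fraction of its full value.

The difficulty is that a large class may contain students with almost no bias. They really will work through the night, and once they do, the others can no longer hope to win outright. We study what it costs to deal with these students, and hence how the prize must grow with the crowd.

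### 1.1 Prior Work

Kleinberg and Oren [8] introduced task graphs as a model of present bias. A naive agent's cost can exceed the optimum by an exponential factor, and fans are the extremal examples [8, 12]. Gravin et al. [7] study biases that vary over time and relate that problem to optimal pricing.

Saraf, Karlin and Morgenstern [10] added competition. Consider $m$ agents of common bias $b$, and let $c^*$ be the largest edge cost on a dominant path. They show that a reward of $mbc^*$ sustains this path. For random biases they construct Bayes-Nash equilibria on the fan. For the equal revenue distribution, they show that more competitors barely change the per-agent reward in these equilibria, and they conjecture that this holds generally. Brocas and Carrillo [2] and Sogo [11] study competition among procrastinators in other models.

The idea of motivating a naive agent with an option he never uses is well established. It appears in the contracts of Eliaz and Spiegler [3], who also screen agents by type, and in [4, 6]. In task graphs it appears as the exploitative rewards of Albers and Kraft [1], whose optional extra chore is the closest precursor of our sprint. In their accounting, an unclaimed reward is free and can be arbitrarily large. In a race, the reward is always paid, it bounds what anyone can hope to win, and one agent's claim reduces its value to the others. These constraints produce the growth rates below. Optimal contests for another kind of simple agent are studied in [5].

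### 1.2 Our Model

**The race.** We use the model of [10]. A task graph is a finite simple directed acyclic graph with nonnegative edge costs, in which every vertex lies on a path from the source to the sink. A path $P$ has cost $c(P)$ and takes $|P|$ units of time, one per edge. Let $d(v)$ be the cheapest cost from $v$ to the sink.

There are $m\ge2$ agents, who do not observe one another. Their private biases are drawn independently from a known distribution on $[1,\infty)$ with CDF $F$. Those who finish first split a reward $r$ equally.

A strategy is a measurable map from biases $b\ge1$ to distributions over paths. Suppose everyone uses the same strategy, and let $R(\ell)$ be the expected reward for finishing at time $\ell$. The function $R$ is nonincreasing and takes values in $[0,r]$. An agent of bias $b$, standing at $u$ at time $j$, chooses an edge $(u,v)$ that minimizes the perceived cost

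$$
b\,c(u,v)+\min_{P\text{ from }v\text{ to the sink}}\big[c(P)-R(j+1+|P|)\big].
$$

We call the negative of this quantity the *utility* of the edge. The agent *can take* a path if each of its edges is a minimizer when he reaches it. An *equilibrium* is a common strategy that assigns to every bias only paths it can take.

If $T$ is one agent's finishing time, symmetry gives

$$
m\,\mathbb E[R(T)]=r. \tag{1}
$$

**The designer's goal.** Fix a task graph $G$ with source $s$, sink $t$ and a dominant path $O=(v_0,\dots,v_L)$. Thus $O$ is a cheapest path, and every other path has more than $L$ edges. For each edge $e=(v_i,v)$ that leaves $O$, put

$$
D_e(b)=b\,c(v_i,v_{i+1})+d(v_{i+1})-b\,c(v_i,v)-d(v).
$$

This is the perceived saving from leaving $O$ when there is no reward. It is affine in $b$, and $D_e(1)\le0$.

The designer fixes a bound $B>1$. An equilibrium is *good* if every bias $b\le B$ follows $O$. We write

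$$
h=\max_e D_e(B),\qquad p=F(B),\qquad F_B(y)=F(\min\{y,B\}),\qquad b_0=\inf\{y:F(y)>0\}.
$$

We call $h$ the *temptation*, and assume throughout that $h>0$ and $p>0$.

**Finishing stages.** A *finishing stage* is a task graph $H$, with source $t$ and a new sink $t'$, that contains a path of cost zero from $t$ to $t'$. The race is run on the concatenation $GH$. All work in $H$ is optional, so the optimal cost of the task is unchanged.

A *decision* is a vertex of out-degree at least two. The *depth* of a task graph is the largest number of decisions on a path. We study

$$
r_k(m)=\inf\{r:\text{ for some }H\text{ of depth at most }k,\text{ the race on }GH\text{ has a good equilibrium}\}.
$$

The stage may depend on $m$ and $F$. The case $k=0$ is equivalent to the unmodified race.

### 1.3 Summary of Results

For $k\ge1$, define

$$
\rho_k(m)=\inf\Big\{\rho\ge1:\ m\,F_B\Big(1+\frac1{k\rho}\Big)\le\rho\Big\}. \tag{2}
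$$

Roughly, $\rho_k$ is the number $\rho$ for which about $\rho$ agents have bias within $1/(k\rho)$ of 1. Our main result (Theorem 4) is that for every $F$, every $k\ge2$ and every $m\ge4/p$,

$$
\tfrac12\,h\rho_k(m)\le r_k(m)\le8\,h\rho_k(m).
$$

So for fixed $k\ge 2$, the per-agent reward tends to zero exactly when $F(1)=0$. The total reward stays bounded exactly when $b_0>1$. We also obtain the following asymptotics as $m\to\infty$.

| Depth | Bias distribution | Least total reward | Result |
|---|---|---|---|
| $k=0$ | any | $\sim phm$ | Theorem 1 |
| $k\ge1$ | $b_0>1$ | $\to h/(1-b_0^{-k})$ | Theorem 2 |
| $k=1$ | $F(1+\varepsilon)\sim A\varepsilon$, $A>0$ | $\Theta(m)$ | Proposition 2 |
| $k\ge2$ | $F(1+\varepsilon)\sim A\varepsilon^\alpha$, $A>0$, $\alpha\ge0$ | $\sim h\big(Am/(k-1)^\alpha\big)^{1/(1+\alpha)}$ | Theorem 5 |

In our constructions, the extra work that agents actually perform can be made arbitrarily small. If $O$ is the only cheapest path, $b_0=1$ and $F(1)=0$, then for large $m$ our main construction makes *every* symmetric equilibrium good (Corollary 1). Theorem 6 extends the lower bound to arbitrary task graphs and payment rules, in terms of the depth and optimal cost of the whole graph.

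The conjecture of [10] is informal. One precise reading is that on a fixed graph with positive temptation, the per-agent reward needed for optimal behavior stays bounded away from zero. Our results settle this reading. It holds on every graph with a dominant path, and it holds on all graphs when $b_0=1$. For every distribution with $b_0>1$, it fails on some graph.

## 2 Equilibria in the Unmodified Race

We begin with two lemmas that apply to any finishing stage. Let

$$
W(j)=\max_{P\text{ from }t\text{ to }t'}\big[R(j+|P|)-c(P)\big]
$$

be the value that a naive agent assigns to reaching $t$ at time $j$. It is nonincreasing in $j$ and independent of the agent's bias. It is nonnegative because $H$ has a free path.

**Lemma 1.** *For each edge $e$ leaving $O$ there is a number $\Delta_e$, independent of $b$, with*

$$
0\le W(L)-W(L+1)\le\Delta_e\le W(L),
$$

*such that bias $b$ can follow $O$ if and only if $D_e(b)\le\Delta_e$ for all $e$. It must follow $O$ if all these inequalities are strict. In particular:*

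1. *If a bias can follow $O$, so can every smaller bias.*
2. *If $W(L)-W(L+1)\ge h$, every $b\le B$ can follow $O$. If this inequality is strict, every $b\le B$ must.*
3. *In a good equilibrium, $r\ge W(L)\ge h$.*

*Proof.* Let $e=(v_i,v)$. The remainder of $O$ is both cheapest and quickest, so staying on $O$ has perceived cost $b\,c(v_i,v_{i+1})+d(v_{i+1})-W(L)$.

Every plan through $e$ reaches $t$ at time $L+1$ or later. Hence $e$ has perceived cost $b\,c(v_i,v)+d(v)-\omega_e$, where $\omega_e\in[0,W(L+1)]$ does not depend on $b$. Set $\Delta_e=W(L)-\omega_e$.

The three consequences follow because $D_e$ is affine and $D_e(1)\le0\le\Delta_e$. ∎

To construct good equilibria, we first force the biases $b\le B$ onto $O$ and then check that they are willing to be there. Call a strategy a *provisional equilibrium* if, for the function $R$ that it induces:

- each $b\le B$ follows $O$ and then a path of $H$ that it can take from there;
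- each $b>B$ uses only paths of $GH$ that it can take.

**Lemma 2.** *A provisional equilibrium exists for every $H$, $r$ and $m$.*

The proof is a standard fixed-point argument, given in Appendix A. By Lemma 1, a provisional equilibrium with $W(L)-W(L+1)\ge h$ is a good equilibrium.

**Theorem 1.** *For every $m\ge2$,*

$$
ph\ \le\ \frac{r_0(m)}m\ \le\ \frac{ph}{\Pr[\mathrm{Bin}(m,p)\ge2]}\ \le\ \frac hp.
$$

*Proof.* With no finishing stage, $W=R$. In a good equilibrium, an agent finishes at time $L$ with probability at least $p$, and $R(L)\ge h$. Equation (1) gives $r\ge mph$.

For the upper bound, set $r=mph/\Pr[\mathrm{Bin}(m,p)\ge2]$ and take a provisional equilibrium. If $O$ has probability greater than $p$, then some bias above $B$ can follow $O$. By Lemma 1(1), the strategy is a good equilibrium.

Otherwise, the number $N$ of opponents on $O$ has distribution $\mathrm{Bin}(m-1,p)$. When $N\ge1$, finishing late earns nothing. Using $\frac1{j+1}\binom{m-1}j=\frac1m\binom m{j+1}$, as in [10], we get

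$$
R(L)-R(L+1)\ge r\,\mathbb E\Big[\frac{\mathbf 1\{N\ge1\}}{N+1}\Big]=\frac{r\Pr[\mathrm{Bin}(m,p)\ge2]}{mp}=h.
$$

Again the strategy is a good equilibrium. Finally, $\Pr[\mathrm{Bin}(m,p)\ge2]\ge p^2$. ∎

On a graph with a dominant path, then, the number of competitors changes the per-agent reward by a factor of at most $1/p^2$.

## 3 A Bounded Reward When Biases Are Bounded Away from One

### 3.1 A Common Bias

We first make the example from the introduction precise. With one optional sprint, the two-agent reward of [10] is enough for any number of agents.

**Proposition 1.** *Suppose all agents have bias $b>1$, and let $c^*=\max_{e\in O}c(e)$. Let $H$ consist of an edge $(t,t')$ of cost $2c^*$ and a free path of length two. With $r=2bc^*$, for every $m\ge2$ there is an equilibrium in which all agents take $O$ and then the free path.*

*Proof.* Against this behavior, $R(L+1)=r$, $R(L+2)=r/m$, and later times earn nothing. At $t$, the costly edge has utility $r-2bc^*=0<r/m$, so the agent takes the free path.

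We have $W(L)\ge r-2c^*$ and $W(L+1)=\max\{r/m-2c^*,0\}$. Therefore

$$
W(L)-W(L+1)\ge\min\{r/2,\ r-2c^*\}\ge(b-1)c^*.
$$

Since $D_e(b)\le D_e(1)+(b-1)c^*\le(b-1)c^*$, Lemma 1 shows that the agent can follow $O$. ∎

The agents take a cheapest path of $GH$. This does not conflict with Theorem 1, because $GH$ has no dominant path.

### 3.2 Uncertain Biases

A sprint that can be postponed several times deters even mildly biased agents. We use the fan of [8], padded so that all its sprints finish together.

A *ladder* with $n$ rungs, ratio $\beta>1$ and gap $g$ is built as follows.

- There is a free path $w_1,\dots,w_{n+1}$, followed by $g$ more free edges to $t'$. We call this path the *walk*.
- From each $w_i$ with $i\le n$, a separate path of length $n+1-i$ leads to $t'$. We call it a *sprint*. Its first edge costs $K_i=r\beta^{i-1-n}$, and its other edges are free.

Starting at $w_1$, a route using any sprint takes $n$ steps. The walk takes $n+g$.

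**Lemma 3.** *Whatever the opponents do, and whenever he enters the ladder, an agent who sprints has bias at most $\beta$.*

*Proof.* All sprints give this agent the same expected reward $R'\le r$. At $w_i$, sprinting has utility $R'-bK_i$. Moving to $w_{i+1}$ has utility at least $R'-\beta K_i$. For $i<n$, this is because he can plan on the next sprint. For $i=n$, it is because $R'-\beta K_n=R'-r\le0$. ∎

The next lemma limits how far a naive agent's outcome can fall below his plan. It is the usual argument for the exponential upper bound on the cost ratio (see [8, 12]), with forgone reward counted as a cost.

At any point in the race, define an agent's *shortfall* as

$$
\Phi=\min\big[\text{remaining cost}+r-\text{expected reward}\big],
$$

where the minimum is over all completions of his path.

**Lemma 4.** *Suppose an agent of bias $b$ has shortfall $\Phi$, and every completion contains at most $n$ decisions, counting his current vertex. If he goes on to pay cost $C$ on a path with expected reward $R$, then*

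$$
C+r-R\le b^n\Phi\qquad\text{and}\qquad C+r-R\le\Phi+n(b-1)c_{\max},
$$

*where $c_{\max}$ is the largest edge cost.*

*Proof.* Let $e$ be the first edge of a completion attaining $\Phi$. Then $c(e)\le\Phi$. Let $e'$ be the edge he takes, and $\Phi'$ his new shortfall. If there is only one outgoing edge, $c(e')+\Phi'=\Phi$. At a decision, his choice gives

$$
c(e')+\Phi'\le b\,c(e')+\Phi'\le\Phi+(b-1)c(e)\le b\Phi.
$$

At the sink the shortfall is $r-R$. Both bounds follow by induction along his path. ∎

In a good equilibrium, each bias $b\le B$ reaches $t$ with shortfall $r-W(L)\le r-h$. If $H$ has depth at most $k$, every path used by that bias therefore has expected reward

$$
R\ \ge\ r-b^k(r-h). \tag{3}
$$

**Theorem 2.** *If $b_0>1$ and $k\ge1$, then*

$$
\lim_{m\to\infty}r_k(m)=\frac h{1-b_0^{-k}}.
$$

*For each reward above this limit, one fixed stage works for all large $m$, and almost surely nobody pays any cost in it.*

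*Proof.* Let $r$ exceed the limit, and choose $\beta\in(1,b_0)$ with $r(1-\beta^{-k})>h$. Let $H$ be the ladder with $k$ rungs, ratio $\beta$ and gap 1, with $w_1=t$. Take a provisional equilibrium.

By Lemma 3, almost surely nobody sprints. Hence $R(L+k)=r$ and $W(L)\ge r-K_1=r(1-\beta^{-k})$. Every bias $b\le B$ finishes by time $L+k+1$, so (1) gives

$$
W(L+1)\le R(L+k+1)\le\frac r{mp}.
$$

For large $m$ we have $W(L)-W(L+1)>h$, so the strategy is a good equilibrium.

Conversely, fix $b_1>b_0$ and let $\pi=F_B(b_1)>0$. In any good equilibrium, (1) and (3) give $r\ge m\pi\big(r-b_1^k(r-h)\big)$. Rearranging,

$$
r\Big(1-b_1^{-k}+\frac{b_1^{-k}}{m\pi}\Big)\ge h.
$$

Let $m\to\infty$ and then $b_1\downarrow b_0$. ∎

The uniform, exponential and equal revenue distributions considered in [10] all start above 1, so Theorem 2 applies to each.

## 4 General Bias Distributions

When $b_0=1$, a positive fraction of agents would run any sprint that is strictly profitable in advance. We show that one decision need not overcome this, and that a second decision changes the answer.

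### 4.1 One Decision Need Not Help

**Proposition 2.** *Let $a=\inf_{1<y\le B}F(y)/(y-1)$. Then $r_1(m)\ge\min\{a,p\}\,hm$. In particular, if $F(1+\varepsilon)\sim A\varepsilon$ with $A>0$, then $r_1(m)=\Theta(m)$.*

*Proof.* We use the envelope argument familiar from auction theory [9]. By Theorem 1, we may assume that $H$ has a decision. The edges before it lie on every path, so they are free. Each edge $j$ leaving it determines the rest of the path.

Fix a good equilibrium and an agent who reaches $t$ at time $L$. Let $c_j$ be the cost of edge $j$. Let $Y_j$ be the resulting expected reward minus the costs after that edge, and put

$$
V(b)=\max_j\,(Y_j-bc_j).
$$

The function $V$ is convex, nonincreasing and nonnegative, and $V(1)=W(L)\ge h$. Let $\kappa(b)$ be minus its right derivative. Then $\kappa$ is nonincreasing, and $\kappa(b)$ is the least $c_j$ among the maximizers at $b$. A bias $b\le B$ that chooses $j$ thus receives at least

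$$
Y_j=V(b)+bc_j\ge V(B)+\kappa(b).
$$

For each $z\ge0$, the set $\{b\in[1,B]:\kappa(b)>z\}$ is an initial interval of $[1,B]$. Its probability is at least $a$ times its length. Integrating over $z$ and using (1),

$$
\frac rm\ \ge\ pV(B)+a\int_1^B\kappa(b)\,db\ =\ pV(B)+a\big(V(1)-V(B)\big)\ \ge\ \min\{a,p\}\,h.
$$

For the last statement, $a>0$ and $r_1(m)\le r_0(m)\le hm/p$. ∎

### 4.2 Screening Out the Least Biased Agents

Letting the least biased agents sprint is expensive, because their winnings must cover the cost of sprinting. We offer them an easier route to the reward, with a tiny toll payable at once.

Every naive agent assigns the same value to a sprint that lies in the future. Only the toll is evaluated differently by different biases. An arbitrarily small toll therefore sorts the agents, and the least biased ones pay it. The sprint remains the fastest route, and everyone else who is on time still plans to use it.

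Fix $k\ge2$ and $\rho\ge4$. Set

$$
r=(\rho+3)h,\qquad U=\frac r{\rho+1},\qquad\beta=\Big(1+\frac1\rho\Big)^{1/(k-1)},\qquad0<\eta\le\frac U{2\rho B}.
$$

The *screening stage* has two edges out of $t$:

- A free edge enters a ladder with $k-1$ rungs, ratio $\beta$ and gap 2.
- An edge of cost $\eta$ begins the *toll road*, a separate path to $t'$ of length $k+1$ whose other edges are free.

The stage has depth $k$. Its cheapest sprint costs $K=r\beta^{-(k-1)}=\rho U=r-U$.

| Route from $t$ | Length | Cost on the first edge | Cost later |
|---|---|---|---|
| Sprint | $k$ | $0$ | at least $K$ |
| Toll road | $k+1$ | $\eta$ | $0$ |
| Walk | $k+2$ | $0$ | $0$ |

Let $\delta=\Pr[D_e(b)<0\text{ for all }e]$. This is the probability that an agent strictly prefers $O$ at every step even with no reward.

**Theorem 3.** *Let $k\ge2$ and $\rho\ge4$, and suppose*

$$
m\,F\Big(1+\frac1{(k-1)\rho}\Big)\le\rho\le mp-1.
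$$

*Then the screening stage with reward $(\rho+3)h$ has a good equilibrium in which almost surely each agent pays at most $\eta$ in $H$. If also $\rho\le m\delta-1$, every equilibrium has these properties.*

We will use the inequality

$$
(\rho+1)(\rho+3)e^{1-\rho}<2\qquad(\rho\ge4). \tag{4}
$$

Its left side is decreasing on this range and equals $35e^{-3}<1.75$ at $\rho=4$. Both parts of the theorem follow from one lemma.

**Lemma 5.** *Suppose $mF(\beta)\le\rho$. Consider a common strategy in which every bias, after reaching $t$, uses only continuations it can take. Suppose all biases in some set $I\subseteq[1,B]$ follow $O$, where $m\Pr[I]\ge\rho+1$. Then almost surely nobody sprints, and $W(L)-W(L+1)>h$.*

*Proof.* Put $q=\rho/m$. Since $F(\beta)\le q<\Pr[I]\le F(B)$, we have $\beta<B$ and $q<1$.

For $i=0,1,2$, let $R_i=R(L+k+i)$, and let $x_i$ be the probability of finishing at time $L+k+i$. Nobody can finish before $L+k$. Call an agent *on time* if he reaches $t$ at time $L$, and *late* otherwise.

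Define

$$
\varphi(z)=\mathbb E\Big[\frac1{1+\mathrm{Bin}(m-1,z)}\Big].
$$

This function is nonincreasing, and equals $(1-(1-z)^m)/(mz)$ for $z>0$. Thus $\varphi(q)\le1/\rho$. Since $(\rho+1)e^{-\rho}<1/2$, we also have

$$
r\varphi(q)\ge U\Big(1+\frac1\rho\Big)(1-e^{-\rho})>U+\frac U{2\rho}\ge U+B\eta. \tag{5}
$$

For an on-time agent of bias $b$, the toll road has utility $R_1-b\eta$. Entering the ladder has utility $\max\{R_0-K,R_2\}$, whatever his bias.

*Step 1: $x_0=0$.* Suppose not. Then an on-time agent of some bias $b'$ sprints, and $b'\le\beta$ by Lemma 3. He could have walked, so $R_0-K\ge R_2$. He also passed up the toll road, so

$$
R_0-K\ge R_1-b'\eta. \tag{6}
$$

By (6), every on-time agent with bias above $\beta$ strictly prefers the ladder to the toll road. By Lemma 3, he then walks. A late agent can finish by time $L+k+1$ only by sprinting. Hence only biases at most $\beta$ finish by that time, and $x_0+x_1\le F(\beta)\le q$.

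Now compare the rewards for finishing at $L+k$ and at $L+k+1$. If some opponent finishes at $L+k$, the difference is at most $r/2\le r-r\varphi(q)$. Conditional on no opponent doing so, each independently finishes at $L+k+1$ with probability $x_1/(1-x_0)\le q$. The conditional expected difference is then also at most $r-r\varphi(q)$. By (5),

$$
R_0-R_1\le r-r\varphi(q)<K-B\eta.
$$

This contradicts (6), since $b'<B$.

*Step 2: $x_1>q$.* By Step 1, $R_0=r$ and $R_1=r\varphi(x_1)$. All biases in $I$ finish by time $L+k+2$, so (1) gives $R_2\le r/(m\Pr[I])\le U$. For an on-time agent, entering the ladder therefore has utility exactly $U$.

If $x_1\le q$, then (5) gives $R_1-b\eta>U$ for every $b\le B$. All of $I$ then takes the toll road. This gives $x_1\ge\Pr[I]>q$, a contradiction.

*Step 3: being late loses more than $h$.* By Step 2,

$$
R_1\le r/\rho<K,\qquad R_2\le r(1-q)^{m-1}\le re^{1-\rho}.
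$$

For a late agent, any sprint has value at most $R_1-K<0$, so he never sprints. His other routes are worth at most $R_2$. Since $W(L)\ge U$, inequality (4) gives

$$
W(L)-W(L+1)\ge r\Big(\frac1{\rho+1}-e^{1-\rho}\Big)>\frac r{\rho+3}=h.\qquad∎
$$

*Proof of Theorem 3.* Bernoulli's inequality gives $\beta\le1+1/((k-1)\rho)$, so $mF(\beta)\le\rho$. Apply Lemma 5 to a provisional equilibrium, with $I=[1,B]$. By Lemma 1, this strategy is a good equilibrium. Almost surely nobody sprints, so the toll is the only cost paid in $H$.

Now suppose $\rho\le m\delta-1$, and take any equilibrium. Let $I=\{b:D_e(b)<0\text{ for all }e\}$. By Lemma 1, all these biases follow $O$. Some affine function $D_e$ has $D_e(1)\le0<D_e(B)$, so $I\subseteq[1,B]$. Lemma 5 applies, and its strict inequality forces every $b\le B$ to follow $O$. ∎

For example, take a million agents with biases uniform on $[1,2]$, and let $B=2$. By Theorem 1 and Proposition 2, a stage with at most one decision requires a reward of $10^6h$. With two decisions we may take $\rho=1000$, and a reward of $1003h$ suffices.

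### 4.3 The Least Reward

**Theorem 4.** *For every $F$, every $k\ge2$ and every $m\ge4/p$,*

$$
\tfrac12\,h\rho_k(m)\ \le\ r_k(m)\ \le\ h\big(\rho_{k-1}(m)+6\big)\ \le\ 8h\rho_k(m).
$$

*Proof.* For the first inequality, take a good equilibrium with reward $r$, and recall that $r\ge h$. If $b\le1+h/(2kr)$, then $b^k\le e^{h/(2r)}\le(1-h/(2r))^{-1}$. Since $1-h/r\le(1-h/(2r))^2$, we obtain

$$
r-b^k(r-h)\ge h/2. \tag{7}
$$

By (1) and (3),

$$
r\ge\frac{mh}2\,F_B\Big(1+\frac h{2kr}\Big).
$$

Thus $\rho=2r/h$ satisfies the condition in (2), and $2r/h\ge\rho_k(m)$.

For the second inequality, put $\rho=\rho_{k-1}(m)+3\ge4$. The set in (2) is closed upward, so $mF_B(1+1/((k-1)\rho))\le\rho$.

Suppose first that $\rho\le mp-1$. This value of $F_B$ is then less than $p$, so it equals the corresponding value of $F$. Theorem 3 gives $r_k(m)\le h(\rho+3)$.

Otherwise, $\mu=mp$ satisfies $4\le\mu<\rho+1$. By (4),

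$$
\Pr[\mathrm{Bin}(m,p)\le1]=(1-p)^{m-1}\big(1+(m-1)p\big)\le(\mu+1)e^{1-\mu}<\frac2{\mu+3}.
$$

Theorem 1 now gives

$$
r_k(m)\le r_0(m)\le h\,\frac{\mu(\mu+3)}{\mu+1}\le h(\mu+2)\le h(\rho+3).
$$

For the last inequality, if $\rho$ satisfies the condition in (2) for $k$, then $k\rho/(k-1)$ satisfies it for $k-1$. Hence $\rho_{k-1}\le2\rho_k$. Also $\rho_k\ge1$. ∎

If $F(1)=0$, right-continuity shows that for each fixed $\varepsilon>0$, the value $\rho=\varepsilon m$ eventually satisfies the condition in (2). So $\rho_k(m)=o(m)$. In general $\rho_k(m)\ge mF(1)$, and $\rho_k(m)$ is bounded in $m$ exactly when $b_0>1$.

**Corollary 1.** *Suppose $O$ is the only cheapest path of $G$, $b_0=1$ and $F(1)=0$. Fix $k\ge2$. For all large $m$, there is a screening stage with reward $h(\rho_{k-1}(m)+6)$ for which an equilibrium exists and every equilibrium is good.*

*Proof.* Here $D_e(1)<0$ for all $e$, and the same holds for all biases close enough to 1. Since $b_0=1$, we get $\delta>0$. As $\rho=\rho_{k-1}(m)+3=o(m)$, both parts of Theorem 3 apply for large $m$. ∎

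For distributions that follow a power law at 1, the screening stage attains the best leading constant.

**Theorem 5.** *Fix $k\ge2$. Suppose $F(1+\varepsilon)\sim A\varepsilon^\alpha$ as $\varepsilon\downarrow0$, with $A>0$ and $\alpha\ge0$. Then, as $m\to\infty$,*

$$
r_k(m)\sim h\left(\frac{Am}{(k-1)^\alpha}\right)^{1/(1+\alpha)}.
$$

The lower bound improves on (3) in two ways. First, the budget is too small to compensate many agents for a costly first decision, so in effect only $k-1$ decisions can wear down their plans. Second, because the winners take all, the agents who must be paid something must be paid almost $h$.

*Proof.* Let $\rho^*=(Am/(k-1)^\alpha)^{1/(1+\alpha)}$. For fixed $\lambda>0$ and $\rho=\lambda\rho^*$,

$$
\frac m\rho\,F_B\Big(1+\frac1{(k-1)\rho}\Big)\longrightarrow\lambda^{-1-\alpha}.
$$

Hence $\rho_{k-1}(m)\sim\rho^*$, and Theorem 4 gives the upper bound.

If $\alpha=0$, then $F(1)=A$. By (3), unbiased agents receive at least $h$, so $r\ge Ahm$, as required.

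Let $\alpha>0$. Suppose that for some $\lambda<1$ and infinitely many $m$, a stage of depth at most $k$ has a good equilibrium with $r\le\lambda h\rho^*$. All asymptotics below are along this sequence. By Theorem 4, $r=\Theta(m^{1/(1+\alpha)})$. Thus for every fixed $y>0$ we eventually have $1+y/r<B$, and

$$
mF(1+y/r)=\Theta(r). \tag{8}
$$

Since $r=o(m)$, Theorem 1 shows that the stage has a decision. Let $w$ be the first one. The edges before $w$ are free. For each edge $j$ out of $w$, let $c_j$ be its cost, and let $\Phi_j$ be an on-time agent's shortfall after taking it. Bias $b$ chooses an edge attaining

$$
\psi(b)=\min_j\,(bc_j+\Phi_j).
$$

We have $\psi(1)=r-W(L)\le r-h$ and $\psi(b)\le b\psi(1)$. Fix $\varepsilon>0$ with $h-3\varepsilon>\lambda h$.

*Step 1: the first decision adds little to the shortfall.* Put $b_1=1+\varepsilon/r$. By (1) and (8), some bias $b'\le b_1$ uses a path with expected reward

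$$
R\le\frac r{mF(b_1)}=O(1).
$$

By Lemma 4, this path costs at most $R+(b_1^k-1)r=O(1)$ in $H$. In particular, its edge $j$ out of $w$ has $c_j=O(1)$. For every $b\ge1$,

$$
\psi(b)\le bc_j+\Phi_j=\psi(b')+(b-b')c_j\le r-h+\varepsilon+(b-1)c_j.
$$

Consider $b=1+y/r$ with $0\le y\le h$. After leaving $w$, this bias has shortfall at most $\psi(b)\le r-h+\varepsilon+o(1)$, and at most $k-1$ decisions remain. By Lemma 4, every path it uses has expected reward at least

$$
r-(1+y/r)^{k-1}\big(r-h+\varepsilon+o(1)\big)=h-\varepsilon-(k-1)y-o(1), \tag{9}
$$

uniformly in $y$.

*Step 2: intermediate payments do not occur.* By (9), the biases with $y\le\varepsilon/(k-1)$ receive at least $h-3\varepsilon$. By (8), they have total probability $\gamma=\Theta(r/m)$.

Let $\ell$ be the last time with $R(\ell)\ge h-3\varepsilon$. All these biases finish by time $\ell$, so

$$
R(\ell+1)\le r(1-\gamma)^{m-1}\le re^{-\Omega(r)}=o(1).
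$$

Again by (9), every bias with $y\le(h-3\varepsilon)/(k-1)$ receives at least $2\varepsilon-o(1)$. This eventually exceeds $R(\ell+1)$. So these biases also finish by time $\ell$, and receive at least $h-3\varepsilon$. Equation (1) gives

$$
r\ \ge\ m(h-3\varepsilon)\,F\Big(1+\frac{h-3\varepsilon}{(k-1)r}\Big)\ =\ (1+o(1))\,\frac{Am\,(h-3\varepsilon)^{1+\alpha}}{(k-1)^\alpha r^\alpha}.
$$

Therefore $r\ge(1-o(1))(h-3\varepsilon)\rho^*$, which contradicts $r\le\lambda h\rho^*$. ∎

## 5 Extending the Lower Bound to Arbitrary Graphs and Payment Rules

A designer might hope to do better by rebuilding the whole task, or by replacing the race with another way of paying. We now allow both.

Let $\Gamma$ be any task graph, with source $s$. A *payment rule with budget $r$* maps the $m$ chosen paths to nonnegative payments that total at most $r$. Agent $i$ plans using $R_i(P)$, his expected payment for path $P$ given the other agents' strategies. In this section, equilibria need not be symmetric.

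Say that an agent *resists a temptation $h$* if, when his bias is $B$, he follows a cheapest path up to and including an edge $(u,v)$ such that

$$
B\,c(u,v)+d(v)\ \ge\ B\,c(u,v')+d(v')+h
$$

for some edge $(u,v')$. Every agent does this in a good equilibrium on $GH$.

**Theorem 6.** *Let $\Gamma$ have depth at most $n$ and largest edge cost $c_{\max}$. Suppose that under a payment rule with budget $r$, there is an equilibrium in which every agent resists a temptation $h$. Then*

$$
r\ge\tfrac12\,h\rho_n(m)-d(s)\qquad\text{and}\qquad r\ge\frac{mh}2\,F\Big(1+\frac h{2nc_{\max}}\Big).
$$

*Proof.* Fix an agent $i$. With bias $B$, he chooses $(u,v)$ over $(u,v')$. Let $P$ be the complete path he plans at that moment, and $P_v$ its part after $v$. Payments are nonnegative, so

$$
B\,c(u,v)+c(P_v)-R_i(P)\le B\,c(u,v')+d(v')\le B\,c(u,v)+d(v)-h.
$$

The part of $P$ up to $v$ costs $d(s)-d(v)$. Hence $c(P)-R_i(P)\le d(s)-h$.

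Put $r'=r+d(s)$. The agent's shortfall at $s$ does not depend on his bias, and we have shown that it is at most $r'-h$. In particular, $r'\ge h$.

The proof of Lemma 4 uses only that expected payments are at most $r$, so it applies here. Every path costs at least $d(s)$. With bias $b$, the agent therefore receives

$$
R_i\ge r'-b^n(r'-h)\qquad\text{and}\qquad R_i\ge h-n(b-1)c_{\max}.
$$

By (7), the first bound is at least $h/2$ when $b\le1+h/(2nr')$. The expected payments sum to at most $r\le r'$, so $2r'/h\ge\rho_n(m)$. The second bound is at least $h/2$ when $b\le1+h/(2nc_{\max})$, which gives the other claim. ∎

Suppose $F$ has positive density at 1. The first bound shows that no payment rule improves on the order $\sqrt m$ over graphs of bounded depth and bounded optimal cost. The second shows that whenever $b_0=1$, any *fixed* graph requires a linear budget. In that case the design has to change as the crowd grows, as the cost of our sprint does.

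## 6 Conclusion

In a race along a dominant path, the reward must grow in proportion to the number of agents. With a short optional stage at the finish, it need only grow in proportion to the number of nearly unbiased agents. The others are motivated by a plan to win that they never carry out. A larger reward supports a harder sprint, which leaves fewer agents who must be paid. When biases have positive density at 1, these effects balance at order $\sqrt m$.

Our constructions rely on complete naivete: agents predict their opponents correctly and themselves incorrectly. It would be interesting to find the least reward for partially naive agents, or for agents who learn across repeated races. We also assume that agents cannot see one another's progress. Finally, for $k\ge2$ and distributions with $b_0=1$ that follow no power law at 1, Theorem 4 determines the reward only within a constant factor, and the exact constant remains open.

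## A Existence of Provisional Equilibria

*Proof of Lemma 2.* Let $y$ be a distribution over the finitely many paths of $GH$. If the opponents draw their paths independently from $y$, the resulting function $R$ is continuous in $y$.

Let $\mathcal A(b,y)$ be the nonempty set of paths that the definition of a provisional equilibrium permits for bias $b$ against this $R$. On each of the ranges $b\le B$ and $b>B$, membership of a given path is either impossible or described by finitely many weak inequalities between continuous functions of $(b,y)$. Membership is therefore a Borel condition in $b$ and a closed condition in $y$.

Let $\mathcal B(y)$ be the set of path distributions $z$ satisfying

$$
z(S)\le\Pr_{b\sim F}\big[\mathcal A(b,y)\cap S\ne\emptyset\big]\qquad\text{for every set }S\text{ of paths}. \tag{10}
$$

Group the biases by the value of $\mathcal A(b,y)$. There are finitely many groups. By the weighted form of Hall's theorem, (10) holds exactly when each group's probability can be spread over its permitted paths so as to produce $z$. Groups of probability zero may be given any permitted path. Thus $\mathcal B(y)$ is the set of path distributions of strategies supported on $\mathcal A(\cdot,y)$. It is nonempty and convex.

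If $y_n\to y$, then for each $b$ we have $\mathcal A(b,y_n)\subseteq\mathcal A(b,y)$ for all large $n$. By the reverse Fatou lemma, the right side of (10) is upper semicontinuous in $y$. Hence $\mathcal B$ has a closed graph.

Kakutani's theorem gives a distribution $y\in\mathcal B(y)$. A strategy supported on $\mathcal A(\cdot,y)$ that produces $y$ is a provisional equilibrium. ∎
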